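# Three Strategies, One Determinant: A Short Proof for Learning Adversary Models in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab et al. [2016] proved that the linear utility functions of a quantal response attacker can be learned from its responses to three defender strategies. We give a shorter, self-contained proof. One of their two conditions on the strategies is a lower bound on the determinant of a 3 × 3 matrix with entries in [0, 1], so Cramer's rule bounds the errors in all the coefficients at once. The other condition is unnecessary, as is the factor it contributes to the sample size. The resulting sample bound is optimal in the worst case, up to a constant.

## 1 Introduction

In a Stackelberg security game [Tambe, 2012], a defender spreads limited resources over a set of targets, and an attacker who knows the coverage probabilities chooses where to strike. To plan well, the defender must predict attacks under strategies that it has never played.

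The main theorem of Haghtalab et al. [2016, Theorem 3.1] says that, against a logit attacker with linear utilities, data from three strategies is enough. It places two conditions on the strategies: a nondegeneracy condition with parameter $\lambda$, and a separation of $\nu$ between their coordinates. If each of the $n$ targets is attacked with probability at least $\rho$, then on the order of

$$\frac{1}{\rho}\left(\frac{1}{\epsilon\nu\lambda}\right)^2\log\frac n\delta$$

samples per strategy determine every utility function within error $\epsilon$, with probability $1-\delta$.

The original proof works by elimination and back-substitution. It derives formulas for the slope of a reference target, the other slopes, and the intercepts. It then carries the sampling error through the three formulas in turn.

### 1.1 Our Results

We replace the three formulas and their three error estimates with one observation:

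> If a 3 × 3 matrix has entries in $[0,1]$ and determinant at least $\lambda$ in absolute value, then every entry of its inverse is at most $1/\lambda$ in absolute value.

Each target, paired with the reference target, gives one such matrix. We solve these systems independently, so no estimate is substituted into another. The parameter $\nu$, which entered the original proof through back-substitution, never appears.

This yields the original theorem with one hypothesis fewer and without the factor $1/\nu^2$ (Theorem 3.1). The proof includes the required concentration bound and covers every $\epsilon>0$. A separate argument shows that the new sample bound is tight (Theorem 3.3).

### 1.2 Related Work

The closest work is that of Haghtalab et al. [2016], whose proof is the only earlier proof of the theorem that we know. The survey of De Nittis and Trovò [2016] states the result with both conditions. From the original paper we take the model, the log-odds equations, and the plan of combining those equations with a Chernoff bound. Apart from a floor on the empirical frequencies, our estimator agrees with their closed-form expressions whenever those are defined, provided that the reference slope is recomputed for each target. Our contribution is the analysis.

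Fitting a logit model to empirical log-odds is a much older idea, due to Berkson [1944] and, for several alternatives, Theil [1969]. Our concentration lemma is an instance of the exponential moment method of Chernoff [1952].

Wu et al. [2022] learn a quantal follower's utilities in general Stackelberg games. They already view recovery as a question of matrix invertibility, and propose a rank condition in place of the conditions involving $\lambda$ and $\nu$. However, they use as many strategies as the leader has actions, and their sample bound is for strategies chosen by the learner. It does not give the theorem for three prescribed strategies.

## 2 Preliminaries

There are $n\ge2$ targets, $T=\{1,\dots,n\}$. A defender *strategy* is a vector $\mathbf x\in[0,1]^n$ of coverage probabilities. Resource constraints may limit which vectors are available, but they play no role in the proof. The attacker has an unknown utility function $u_t(x)=w_tx+c_t$ for each target. Under $\mathbf x$, it attacks $t$ with probability

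$$D^{\mathbf x}(t)=\frac{e^{u_t(x_t)}}{\sum_{i\in T}e^{u_i(x_i)}}.$$

A common shift of the utilities does not affect these probabilities. We therefore say that $\hat u_1,\dots,\hat u_n$ *uniformly learn* the utilities within error $\epsilon$ if, for some constant $c$, we have $|\hat u_t(x)+c-u_t(x)|\le\epsilon$ for all $t\in T$ and $x\in[0,1]$. We normalize $c_n=0$, and will achieve this with $c=0$. With this normalization,

$$\ln\frac{D^{\mathbf x}(t)}{D^{\mathbf x}(n)}=c_t+w_tx_t-w_nx_n. \tag{1}$$

For each observed strategy $\mathbf x$, the learner sees $m$ independent attacks drawn from $D^{\mathbf x}$, with empirical distribution $\hat D^{\mathbf x}$. As in the original paper, we assume that $D^{\mathbf x}(t)\ge\rho>0$ for all observed strategies and all targets. To keep logarithms finite, we use

$$\tilde D^{\mathbf x}(t)=\max\{\hat D^{\mathbf x}(t),\rho\}.$$

## 3 Theoretical Results

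Section 3.1 contains the whole proof of the main theorem. Section 3.2 gives the lower bound.

### 3.1 Linear Utility Functions

**Theorem 3.1.** *Let $\epsilon,\lambda>0$ and $0<\delta<1$. Let the utilities be linear, and let $\mathbf p,\mathbf q,\mathbf r$ be strategies with*

$$|(p_t-q_t)(p_n-r_n)-(p_n-q_n)(p_t-r_t)|\ge\lambda\quad\text{for all }t<n. \tag{2}$$

*Given*

$$m\ge\frac{288}{\rho\,\epsilon^2\lambda^2}\ln\frac{6n}{\delta}$$

*samples for each of the three strategies, one can uniformly learn the utilities within error $\epsilon$, with probability at least $1-\delta$.*

The theorem of Haghtalab et al. [2016] assumes in addition that $|x_t-y_t|\ge\nu$ for distinct $\mathbf x,\mathbf y\in\{\mathbf p,\mathbf q,\mathbf r\}$, and uses the sample size displayed in Section 1. It follows from Theorem 3.1, because $\nu\le1$ and $\ln(6n/\delta)\le4\ln(n/\delta)$.

For intuition, the right-hand side of (1) is an affine function of the point $(x_t,x_n)$. The three strategies measure this function at the corners of a triangle, and (2) says that the triangle has area at least $\lambda/2$. Three such measurements determine the function stably, even when two corners share a coordinate.

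We first bound the error of a single measurement.

**Lemma 3.2.** *Let $N$ be binomial with $m$ trials and success probability $D\ge\rho$, and let $\tilde D=\max\{N/m,\rho\}$. For every $\eta>0$,*

$$\Pr\big[\,|\ln\tilde D-\ln D|>\eta\,\big]\le2e^{-m\rho\eta^2/2}.$$

*Proof.* Take $s=\eta$ for the event $\tilde D>De^{\eta}$, and $s=-\eta$ for the event $\tilde D<De^{-\eta}$. We may assume $De^s\ge\rho$: this is automatic in the first case, and if it fails in the second, the event is empty. In both cases the event implies $sN\ge smDe^s$. Since

$$\mathbb E[e^{sN}]=(1+D(e^s-1))^m\le e^{mD(e^s-1)},$$

Markov's inequality bounds its probability by $e^{-mD(se^s-e^s+1)}$. Finally,

$$D(se^s-e^s+1)=s^2\int_0^1 z\,De^{sz}\,dz\ge\frac{\rho\eta^2}{2},$$

because $De^{sz}$ lies between $D$ and $De^s$, both of which are at least $\rho$. □

*Proof of Theorem 3.1.* Let $\eta=\epsilon\lambda/12$. By Lemma 3.2 and a union bound, with probability at least $1-6ne^{-m\rho\eta^2/2}\ge1-\delta$, each of the $3n$ values $\ln\tilde D^{\mathbf x}(t)$ is within $\eta$ of $\ln D^{\mathbf x}(t)$. Assume that this holds.

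Fix $t<n$. Equation (1) for the three strategies reads

$$M\begin{pmatrix}c_t\\ w_t\\ -w_n\end{pmatrix}=\left(\ln\frac{D^{\mathbf x}(t)}{D^{\mathbf x}(n)}\right)_{\mathbf x=\mathbf p,\mathbf q,\mathbf r},\qquad M=\begin{pmatrix}1&p_t&p_n\\ 1&q_t&q_n\\ 1&r_t&r_n\end{pmatrix}.$$

Condition (2) says exactly that $|\det M|\ge\lambda$. Every cofactor of $M$ is a difference of two numbers in $[0,1]$. By Cramer's rule, every entry of $M^{-1}$ is therefore at most $1/\lambda$ in absolute value.

The learner solves this system with $\tilde D$ in place of $D$. This changes each entry of the right-hand side by at most $2\eta$, and hence each entry of the solution by at most

$$3\cdot\frac1\lambda\cdot2\eta=\frac\epsilon2.$$

Take $\hat c_t$ and $\hat w_t$ from the system for $t$, take $\hat w_n$ from any one of the systems, and set $\hat c_n=0$. Every coefficient is then correct to within $\epsilon/2$. Thus $\hat u_t(x)=\hat w_tx+\hat c_t$ is within $\epsilon$ of $u_t(x)$ for all $t\in T$ and $x\in[0,1]$. □

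*Remark.* The learner does not need to know $\rho$. The number $\rho'=288\ln(6n/\delta)/(m\epsilon^2\lambda^2)$ is at most $\rho$ and meets the sample condition, so it can be used throughout in place of $\rho$. When $\epsilon\lambda\le8$, the floor can also be dropped at the cost of doubling $m$. To see this, run the proof with $\rho/2$ in place of $\rho$. On the good event, $\tilde D^{\mathbf x}(t)\ge\rho e^{-2/3}>\rho/2$, so $\tilde D^{\mathbf x}(t)=\hat D^{\mathbf x}(t)$.

### 3.2 A Matching Lower Bound

We next show that, under the hypotheses of Theorem 3.1, a more elaborate argument could improve only the constant. The proof uses the standard change-of-measure method.

**Theorem 3.3.** *Let $0<\rho\le1/(2n)$, $0<\lambda\le1$, $0<\epsilon\lambda\le1/5$, and $0<\delta\le1/8$. There are three strategies satisfying (2) with the following property. Any learner that achieves the guarantee of Theorem 3.1, for all linear utilities whose attack probabilities under these strategies are at least $\rho$, needs*

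$$m\ge\frac{1}{200\,\rho\,\epsilon^2\lambda^2}\ln\frac{n}{3\delta}.$$

*Proof.* The strategies $\mathbf p=(0,\dots,0)$, $\mathbf q=(\lambda,\dots,\lambda,0)$, and $\mathbf r=(0,\dots,0,1)$ satisfy (2). Let $\pi_t=2\rho$ for $t<n$, and let $\pi_n=1-2\rho(n-1)\ge2\rho$. Consider $n$ attackers, all with intercepts $c_t=\ln(\pi_t/\pi_n)$. Attacker $0$ has all slopes zero. For $1\le j<n$, attacker $j$ has $w_j=5\epsilon$ and all other slopes zero.

Every attack distribution equals $\pi$, except that of an attacker $j\ge1$ under $\mathbf q$. That distribution is $\pi_t\ell_j(t)$, where

$$\ell_j(t)=\frac{1+b\,\mathbf 1[t=j]}{1+2\rho b},\qquad b=e^{5\epsilon\lambda}-1\le10\epsilon\lambda\le2.$$

The denominator is at most $2$, so all attack probabilities are at least $\rho$. Under $\pi$, the ratio $\ell_j$ has mean $1$ and variance at most $2\rho b^2\le200\rho\epsilon^2\lambda^2$. Let $L_j$ be the likelihood ratio of the entire sample under attacker $j$, relative to attacker $0$. By independence, $\mathbb E_0[L_j^2]\le e^{200m\rho\epsilon^2\lambda^2}$.

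Let $A_j$ be the event that the output is correct for attacker $j$. A correct output satisfies $|\hat u_t(1)-\hat u_t(0)-w_t|\le2\epsilon$ for all $t$, so $A_0,\dots,A_{n-1}$ are disjoint. Since $\Pr_0[A_0]\ge1-\delta$, some $j\ge1$ has $\Pr_0[A_j]\le\delta/(n-1)$. By the Cauchy–Schwarz inequality,

$$(1-\delta)^2\le{\Pr}_j[A_j]^2=\mathbb E_0[L_j\mathbf 1_{A_j}]^2\le\frac{\delta}{n-1}\,e^{200m\rho\epsilon^2\lambda^2}.$$

The claim follows because $(1-\delta)^2(n-1)\ge n/3$. □

## 4 Discussion

The proof gives a geometric test for whether three strategies are informative: their projections onto each pair of coordinates $(t,n)$ should span a triangle of substantial area. The strategies need not differ on every target. This is useful for historical data, in which two deployments may well cover some target with the same probability. The original theorem gives no guarantee in that case, while Theorem 3.1 still applies whenever (2) holds.

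We have treated only the main theorem of Haghtalab et al. [2016]. Their extensions to polynomial and Lipschitz utilities rest on a separate interpolation argument, which we have not revisited.
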